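# Phase transitions for strong Pareto stationarity and the Guignard constraint qualification in Gaussian multiobjective problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often a Pareto optimal point of a smooth multiobjective problem with equilibrium constraints is strongly stationary, when the gradients of the objectives and the active constraints are independent standard Gaussian vectors. Let $m$ be the number of biactive pairs, $N$ the number of sign-constrained multipliers, $D$ the dimension of the multiplier space, and $\eta=mD^2/N^2$. Given local Pareto optimality, strong stationarity is almost surely equivalent to the generalized Guignard constraint qualification. For $D\le(\frac12-\varepsilon)N$, we prove that its conditional probability lies between $e^{-C\eta}$ and $Ce^{-c\eta}$, with constants depending only on $\varepsilon$. When $m$ is proportional to $N$, there are two phase transitions: strong stationarity is lost when $D$ passes the scale $\sqrt N$, and it returns at $D=N/2$. Below the first transition, an M-stationary point is locally Pareto optimal only with probability exponentially small in $D$.

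**Keywords:** Equilibrium constraints, Pareto optimality, Guignard constraint qualification, Strong stationarity, Phase transition

**2020 MSC:** 90C29, 90C33, 90C46, 60D05

## 1 Introduction

This paper concerns the multiobjective optimization problem with equilibrium constraints (MOMPEC)

$$\min\ f(z)=(f_1(z),\dots,f_r(z))\quad\text{s.t. } z\in\Omega, \tag{1.1}$$

where

$$\Omega:=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}$$

and all functions are continuously differentiable. The case $r=1$ is allowed.

For one objective, local minimizers are strongly (S-) stationary under the linear independence constraint qualification (LICQ) [12], and LICQ is generic [14]. The Guignard condition also suffices [6]. Beyond these assumptions one uses M-stationarity [17] or its refinements [7, 9], although M-stationary points may admit descent directions [11]. Alternatively, one examines the branches of $\Omega$ separately; see [10] for a recent method.

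With several objectives, even LICQ does not ensure S-stationarity, because different branches may need different weights. Zhang et al. [18, 19] obtained Pareto stationarity with positive weights under Guignard-type conditions. Ansari Ardali, Zeinali and Shirdel [2] formulated a generalized Guignard constraint qualification (GG-CQ) for nonsmooth data. These works do not tell us whether such a hypothesis holds at most Pareto points or only at a few.

We answer this question for Gaussian gradients. Suppose that a feasible point has $m$ biactive pairs and $p$ active inequalities, and put

$$N=r+p+2m,\qquad D=r+(\text{number of active constraints})-n,\qquad \eta=\frac{mD^2}{N^2}.$$

Both additional objectives and the failure of LICQ increase $D$. Our main result is that, for $1\le D\le(\frac12-\varepsilon)N$,

$$e^{-C\eta}\ \le\ \Pr(\text{S-stationary}\mid\text{locally Pareto optimal})\ \le\ Ce^{-c\eta}, \tag{1.2}$$

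where $c,C>0$ depend only on $\varepsilon$. The same bounds hold for GG-CQ. When $m$ is proportional to $N$, we obtain three regimes.

- For $D\ll\sqrt N$, S-stationarity asymptotically characterizes local Pareto optimality. If also $D\to\infty$, almost no M-stationary point is optimal.
- For $D\gg\sqrt N$ and $N-2D\gg\sqrt N$, almost no locally Pareto optimal point is S-stationary.
- S-stationarity returns in a window of width $\sqrt N$ around $D=N/2$.

The probability of S-stationarity itself is given by Wendel's formula [16], and random convex cones and their phase transitions are well understood [1, 4]. Local Pareto optimality, however, requires $2^m$ dependent systems to be solvable simultaneously. Near the first transition this event is exponentially rare, and its probability is needed up to a constant factor. To our knowledge, no estimate such as (1.2) was previously available, even for $r=1$.

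Section 2 contains the definitions and two probabilistic tools. Section 3 proves (1.2) and derives its consequences, and Section 4 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\mathcal T(Q,z)$ for the contingent cone, and $\Phi$ for the standard normal distribution function. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. The positive constants $c,C$ may change from line to line.

Fix $\bar z\in\Omega$ and define

$$\alpha=\{i\mid A_i(\bar z)=0<B_i(\bar z)\},\quad \beta=\{i\mid A_i(\bar z)=0=B_i(\bar z)\},\quad \gamma=\{i\mid A_i(\bar z)>0=B_i(\bar z)\}.$$

Let $m=|\beta|$. Near $\bar z$, the functions $b_j$, $A_i$ $(i\in\alpha)$ and $B_i$ $(i\in\gamma)$ vanish on $\Omega$. Let $q$ be their number and $\mathcal E$ the span of their gradients at $\bar z$. List the vectors

$$-\nabla A_i(\bar z),\ -\nabla B_i(\bar z)\ \ (i\in\beta),\qquad \nabla a_i(\bar z)\ \ (a_i(\bar z)=0),\qquad \nabla f_1(\bar z),\dots,\nabla f_r(\bar z)$$

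in this order as $v_1,\dots,v_N$.

The sets $\{1,2\},\dots,\{2m-1,2m\}$ are called *pairs*, and the two members of a pair are *partners*. The pairs and the remaining singletons are the *blocks*. A *transversal* $\tau$ contains exactly one index from each block. It defines the branch of $\Omega$ on which the biactive functions indexed outside $\tau$ are zero. The *multiplier space* is

$$W=\Big\{y\in\mathbb R^N\ \Big|\ \sum_i y_iv_i\in\mathcal E\Big\}.$$

Consider $y\in W$ that is positive on the objectives and nonnegative on the active inequalities.

- The point $\bar z$ is *S-stationary* if some such $y$ is nonnegative on all pairs. This is the GPS-stationarity of [2], with gradients as convexificators.
- The point $\bar z$ is *M-stationary* if, for some such $y$, every pair has two positive components or at least one zero component.

Let $Q^k=\{z\in\Omega\mid f_i(z)\le f_i(\bar z),\ i\ne k\}$. The *GG-CQ* of [2] holds at $\bar z$ if

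$$\mathcal L:=\{w\in\mathcal E^\perp\mid \langle v_i,w\rangle\le0,\ i=1,\dots,N\}\subseteq\bigcap_{k=1}^r\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z).$$

**Lemma 2.1** (Wendel [16]). *The probability that $N$ independent standard Gaussian vectors in $\mathbb R^D$ lie in a common open half-space through the origin is $2^{1-N}\sum_{j=0}^{D-1}\binom{N-1}{j}$.*

The second tool is a standard consequence of Gordon's comparison inequality.

**Lemma 2.2.** *Let $X$ be a nonempty compact subset of the unit sphere of $\mathbb R^N$, and let $\psi$ be continuous on $X$. Let $\Gamma\in\mathbb R^{N\times d}$ and $\zeta\in\mathbb R^N$ be standard Gaussian, and put $\varphi(\zeta)=\max_{x\in X}(\psi(x)-\langle\zeta,x\rangle)_+$. If $\mathbb E\varphi(\zeta)^2\le d-J$ with $J\ge1$, then*

$$\Pr\big(|\Gamma^Tx|\le\psi(x)\text{ for some }x\in X\big)\le2e^{-(J-1)^2/(16d)}.$$

*In particular, if a nonempty polyhedron $K$ satisfies $\mathbb E\operatorname{dist}(\zeta,K)^2\le d-J$, the same bound holds for the probability that no $v$ with $|v|\le1$ has $\Gamma v\in K$.*

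**Proof.** Let $h\in\mathbb R^d$ be an independent standard Gaussian vector. Gordon's inequality [8], in the form used in [15], gives

$$\Pr\Big(\min_{x\in X}\big[|\Gamma^Tx|-\psi(x)\big]\le0\Big)\le2\Pr\Big(\min_{x\in X}\big[|h|+\langle\zeta,x\rangle-\psi(x)\big]\le0\Big)\le2\Pr\big(|h|\le\varphi(\zeta)\big).$$

The function $|h|-\varphi(\zeta)$ is $\sqrt2$-Lipschitz, and its mean is at least $\sqrt{d-1}-\sqrt{d-J}\ge(J-1)/(2\sqrt d)$. Gaussian concentration proves the first claim.

For the second claim, take $\psi(x)=\inf_{y\in K}\langle x,y\rangle$ on the set of unit vectors where it is finite. Then $\varphi(\zeta)\le\operatorname{dist}(\zeta,K)$. If $K$ misses the image of the unit ball, separation gives a unit vector $x$ with $|\Gamma^Tx|<\psi(x)$. □

## 3 Guignard constraint qualification and Pareto stationarity at random points

In this section we first express optimality and stationarity through a random subspace. We then prove the two inequalities of (1.2) and give their consequences.

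**Definition 3.1.** A random problem (1.1) follows the *Gaussian model* at $\bar z$ if $\bar z$ is feasible with prescribed active index sets, and the $N+q$ gradients above are independent standard Gaussian vectors. Nothing is assumed about higher-order terms. We put

$$D=N+q-n,\qquad d=D-1,\qquad \eta=mD^2/N^2,$$

and assume $1\le D\le N-1$. The events that $\bar z$ is locally Pareto optimal, S-stationary and M-stationary are denoted by $\mathsf P$, $\mathsf S$ and $\mathsf M$.

In this model $W$ is the kernel of a standard Gaussian $(n-q)\times N$ matrix, so it is a uniformly distributed subspace of dimension $D$. We may therefore write $W=G\mathbb R^D$, where $G$ is a standard Gaussian $N\times D$ matrix with rows $g_1,\dots,g_N$.

Almost surely any $D$ rows of $G$ are linearly independent. We call this *general position*. It implies that a nonzero $y\in W$ which is nonnegative on an index set can be perturbed in $W$ to be positive on that set.

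**Proposition 3.2.** *In the Gaussian model, the following statements hold almost surely.*

*(i) $\mathsf P$ occurs if and only if, for every transversal $\tau$, some $\lambda\in\mathbb R^D$ satisfies $\langle g_i,\lambda\rangle>0$ for all $i\in\tau$.*

*(ii) $\mathsf S$ occurs if and only if some $\lambda$ satisfies $\langle g_i,\lambda\rangle>0$ for all $i$.*

*(iii) $\mathsf S$ occurs if and only if $\mathsf P$ occurs and GG-CQ holds at $\bar z$.*

**Proof.** (i) Suppose that $\mathsf P$ occurs. The Fritz John rule on the branch $\tau$ gives $y\in W$ that is nonnegative on $\tau$. It is nonzero because the $q<n$ gradients spanning $\mathcal E$ are independent. General position makes it positive on $\tau$.

Conversely, suppose that feasible points $z_k\ne\bar z$ with $f(z_k)\le f(\bar z)$ converge to $\bar z$. A subsequence lies in one branch $\tau$ and has a limiting unit direction $w\in\mathcal E^\perp$. We have $\langle v_i,w\rangle\le0$ on $\tau$ and $\langle v_i,w\rangle=0$ off $\tau$. A multiplier that is positive on $\tau$ forces all these products to vanish. This is impossible, since the $N+q$ gradients span $\mathbb R^n$.

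(ii) This follows from general position.

(iii) A positive multiplier gives $\mathsf P$ by (i). It also gives $\mathcal L=\{0\}$, and hence GG-CQ. Conversely, under $\mathsf P$ the point $\bar z$ locally minimizes $f_k$ on $Q^k$. Then GG-CQ gives $\langle\nabla f_k(\bar z),w\rangle\ge0$ for all $w\in\mathcal L$ and all $k$. Farkas' lemma, applied to $\sum_k\nabla f_k(\bar z)$, yields a nonnegative multiplier whose objective components are at least one. □

Thus $\Pr(\mathsf S)$ is given by Lemma 2.1, and

$$\Pr(\text{GG-CQ}\mid\mathsf P)=\Pr(\mathsf S\mid\mathsf P)=\Pr(\mathsf S)/\Pr(\mathsf P).$$

The next example shows why this number can be smaller than one under LICQ.

**Example 3.3.** Minimize $(z_1-2z_2,\ z_2-2z_1)$ subject to $z_1,z_2\ge0$ and $z_1z_2=0$. The origin is Pareto optimal and satisfies LICQ. S-stationarity would require two positive weights, each at least twice the other. Both local optimality and the failure of S-stationarity persist under small changes of the gradients.

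We now prove the first inequality of (1.2). The counting argument is modeled on deletion and restriction for hyperplane arrangements, as used for the zone theorem in [5]. The extremal choice in Step 3 comes from Lovász's proof of the colorful Helly theorem; see [3].

**Theorem 3.4.** *There is an absolute constant $C$ such that $\Pr(\mathsf S\mid\mathsf P)\ge e^{-C\eta}$ in the Gaussian model.*

**Proof.** *Step 1: a recursion.* Let $\Pi_1,\dots,\Pi_L$ be the blocks other than $\{N\}$, with the pairs first. For a given $l$, call $\Pi_{l+1},\dots,\Pi_L$ the *later* blocks. For a subspace $E\subseteq\mathbb R^D$, let $\mathcal A_l(E)$ be the set of sign vectors $\sigma$ on the later indices with the following property: for every transversal $\tau$ of the later blocks, some $\lambda\in E$ satisfies

$$\langle g_N,\lambda\rangle>0,\qquad\sigma_i\langle g_i,\lambda\rangle>0\quad(i\in\tau). \tag{3.1}$$

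By sign symmetry, $\Pr(\mathsf P)=2^{1-N}\,\mathbb E|\mathcal A_0(\mathbb R^D)|$.

Let $t(X)$ denote the number of pairs contained in an index set $X$. For $X\subseteq\Pi_1\cup\dots\cup\Pi_l$, obtain $X'$ by deleting the second member of each of these pairs, and $X''$ by deleting the first. Put

$$E'_X=\{g_i\mid i\in X'\}^\perp,\qquad E''_X=\{g_i\mid i\in X''\}^\perp,\qquad F_l(X)=|\mathcal A_l(E'_X)\cap\mathcal A_l(E''_X)|.$$

We claim that

$$F_l(X)\le\sum_{Y\subseteq\Pi_{l+1}}F_{l+1}(X\cup Y). \tag{3.2}$$

Fix signs $\sigma$ on the blocks after $\Pi_{l+1}$. Call a sign *allowed* for $i\in\Pi_{l+1}$ if, in both subspaces and for every transversal of those blocks, (3.1) has a solution at which $\langle g_i,\lambda\rangle$ has that sign. Let $n_i\in\{0,1,2\}$ be the number of allowed signs. Then $\sigma$ has $\prod_in_i$ extensions counted by $F_l(X)$.

If this product is nonzero, it equals the number of subsets $Y$ of $\{i\mid n_i=2\}$. When $n_i=2$, convexity shows that all the systems (3.1) remain solvable after adding the equation $\langle g_i,\lambda\rangle=0$. Passing from $X$ to $X\cup Y$ adds at most one such equation to each subspace. Hence $\sigma$ is counted by $F_{l+1}(X\cup Y)$ for each such $Y$, which proves (3.2).

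In Steps 2 and 3 we suppose that $|X|=d-e$ with $e\in\{0,1\}$. We write $t=t(X)$ and let $\nu$ be the number of later indices. Both subspaces then have dimension $k+1$, where $k=t+e$.

*Step 2: the case $t=0$.* Here the two subspaces coincide. If $e=0$, then $F_l(X)\le1$.

If $e=1$, normalize by $\langle g_N,\lambda\rangle=1$. The later constraints become open half-lines with $\nu$ distinct endpoints on a line. Exactly $\nu+1$ sign vectors give half-lines with a common point. Any other counted sign vector has two disjoint half-lines. These must form a pair, and every other half-line must meet both of them. So their endpoints are adjacent, and all other signs are determined.

By exchangeability, a given pair has adjacent endpoints with probability $2/\nu$. Since the pairs come first, the proportion of later indices that belong to pairs is at most $2m/(N-1)$. Therefore

$$\mathbb EF_l(X)\le\nu+1+\frac{2m}{N-1}. \tag{3.3}$$

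*Step 3: the case $t\ge1$.* We show that, for an absolute constant $C_1\ge1$,

$$\mathbb EF_l(X)\le C_1^{\,t}(\nu+1)^e. \tag{3.4}$$

Since $k\le2t$ and $F_l(X)\le2^\nu$, we may assume $\nu>8k$.

Let $E$ be one of the two subspaces and let $\sigma\in\mathcal A_l(E)$. For each transversal $\tau$ of the later blocks, let $\lambda_\tau$ be the point of least norm in

$$\{\lambda\in E\mid\langle g_N,\lambda\rangle=1,\ \sigma_i\langle g_i,\lambda\rangle\ge0\ (i\in\tau)\}.$$

Choose $\tau$ with $|\lambda_\tau|$ maximal. If $i\in\tau$ is inactive at $\lambda_\tau$, then $\lambda_\tau$ remains the unique minimizer after $i$ is dropped. So it also satisfies the constraint of the partner of $i$, if there is one; otherwise exchanging the two would increase the least norm.

Now consider the cone in $E$ defined by $\langle g_N,\lambda\rangle\ge0$, by the active constraints of $\tau$ written as equations, and by all constraints of the remaining later blocks. It contains $\lambda_\tau$, and it is pointed by general position. An extreme ray gives a nonzero $\lambda\in E$ and a set $V$ of exactly $k$ indices, taken from the later indices and $N$, such that

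- $\langle g_i,\lambda\rangle=0$ for $i\in V$;
- $\sigma_i\langle g_i,\lambda\rangle>0$ for every later index $i$ whose block misses $V$.

Apply this to $E'_X$ and $E''_X$, obtaining $(V',\lambda')$ and $(V'',\lambda'')$. Given $V'$, there are at most $2\cdot4^k$ possibilities for $\sigma$.

Fix $V'$ and $V''$, and write $|V'\cup V''|=j+e$. Then $1\le j\le2k$. Condition on the rows indexed by both $X'\cup V'$ and $X''\cup V''$. The two lines determined by these index sets are then independent and uniform in a space of dimension $j+1$.

For a suitable orientation, these lines must give equal signs to at least $\nu-4k\ge(\nu+1)/2$ further independent rows. The angle $\vartheta$ between two independent uniform unit vectors in $\mathbb R^{j+1}$ has density at most $\frac j2\vartheta^{j-1}$. Hence the required agreement has probability at most

$$2\int_0^\pi\frac j2\,\vartheta^{j-1}\Big(1-\frac\vartheta\pi\Big)^{(\nu+1)/2}d\vartheta\le j!\Big(\frac{2\pi}{\nu+1}\Big)^j.$$

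For a given $j$, there are at most $3^{2k}(\nu+1)^{j+e}/(j+e)!$ choices of $(V',V'')$. Summing over $j$ gives

$$\mathbb EF_l(X)\le 4k\cdot4^k(6\pi)^{2k}(\nu+1)^e,$$

which implies (3.4).

*Step 4: summation.* Expand $F_0(\emptyset)$ by (3.2), stopping at $(l,X)$ as soon as $|X|\ge d-1$ or $l=L$. At a stopped term $|X|\le d$, and $F_L(X)\le1$.

Associate with each stopped term all sets of size at most $d$ obtained from $X$ by adding later indices. There are $(\nu+1)^e$ of them in Steps 2 and 3, and one if $l=L$. These families partition the collection $\mathcal X$ of subsets of $\{1,\dots,N-1\}$ of size at most $d$. By (3.3) and (3.4),

$$\mathbb EF_0(\emptyset)\le\sum_{X\in\mathcal X}C_1^{\,t(X)}+\binom{N-1}{d-1}\frac{2m}{N-1},$$

where the last term is absent if $d=0$.

A uniform member of $\mathcal X$ contains $j$ given pairs with probability at most $(D/N)^{2j}$. The average of $C_1^{\,t(X)}\le\sum_j\binom{t(X)}jC_1^{\,j}$ is therefore at most $(1+C_1D^2/N^2)^m\le e^{C_1\eta}$. Moreover, $|\mathcal X|\ge\binom Nd$ and $\Pr(\mathsf S)=2^{1-N}|\mathcal X|$. It follows that

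$$\frac{\Pr(\mathsf P)}{\Pr(\mathsf S)}\le e^{C_1\eta}+\frac{2md}{N(N-1)}\le e^{C_1\eta}+2\eta\le e^{(C_1+2)\eta}.\qquad\square$$

For the reverse inequality we need an explicit description of a substantial part of $\mathsf S$. For $|I|=D$, write the point of $\operatorname{aff}\{g_i\mid i\in I\}$ nearest to the origin as $\kappa\lambda$, with $|\lambda|=1$ and $\kappa>0$. Decompose each row as

$$g_i=s_i\lambda+u_i,\qquad u_i\in\lambda^\perp\cong\mathbb R^d,$$

so that $s_i=\kappa$ on $I$. Let $\mathsf F_I$ be the event that $\kappa<1/N$, that $s_i>\kappa$ off $I$, and that $0$ is interior to $\operatorname{co}\{u_i\mid i\in I\}$.

On $\mathsf F_I$, the point $\kappa\lambda$ is the point of least norm in $\operatorname{co}\{g_1,\dots,g_N\}$. Hence the events $\mathsf F_I$ are disjoint, and their union $\mathsf F$ is contained in $\mathsf S$.

**Lemma 3.5.** *Let $2\le D\le(\frac12-\varepsilon)N$. Then $\Pr(\mathsf F)\ge c\,\varepsilon\Pr(\mathsf S)$, with $c$ absolute.*

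*Given $I,\lambda,\kappa$, define a reference law $\mathbb Q$ from the following independent variables:*

- *for $i\notin I$, standard normal variables $s_i$ conditioned to exceed $\kappa$, and standard Gaussian vectors $u_i$;*
- *a vector $\xi\in\mathbb R^I$ of absolute values of independent standard normal variables;*
- *a standard Gaussian matrix $H\in\mathbb R^{I\times d}$.*

*Let $u_i$ $(i\in I)$ be the rows of $U=H-\xi\xi^TH/|\xi|^2$. Then the conditional law given $\mathsf F_I,\lambda,\kappa$ is obtained by reweighting $\mathbb Q$. An event $E$ has conditional probability at most $3\sqrt{D\,\mathbb Q(E)}$, and at most $2\,\mathbb Q(E)$ if it depends only on $\xi$ and the $s_i$.*

**Proof.** The affine Blaschke–Petkantschin formula [13, Theorem 7.2.7] states that the change of variables from $(g_i)_{i\in I}$ to $(\lambda,\kappa,(u_i)_{i\in I})$ has Jacobian proportional to the volume of $\operatorname{co}\{u_i\mid i\in I\}$. Thus $\kappa$ has density $\sqrt{2D/\pi}\,e^{-D\kappa^2/2}$. Independently, the matrix $U$ has the standard Gaussian law weighted by this volume.

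A standard Gaussian $D\times d$ matrix can be represented as $H-\xi\xi^TH/|\xi|^2$, with $\xi$ standard Gaussian. In this representation the volume is proportional to

$$\frac{|\sum_i\xi_i|}{|\xi|}\,\Delta,\qquad \Delta=\sqrt{\det(U^TU)}.$$

The variable $\Delta$ is independent of $\xi$. It is distributed as a product of independent chi variables $\chi_1\cdots\chi_d$.

The simplex contains $0$ in its interior exactly when all $\xi_i$ have the same sign. Under the weighted law, this has probability

$$2^{1-D}\,\frac{\mathbb E\sum_i|\xi_i|}{\mathbb E|\sum_i\xi_i|}=2^{1-D}\sqrt D.$$

Consequently,

$$\Pr(\mathsf F)=\binom ND2^{1-D}\sqrt D\int_0^{1/N}\sqrt{\frac{2D}\pi}\,e^{-D\kappa^2/2}(1-\Phi(\kappa))^{N-D}d\kappa\ge c\,2^{-N}\binom{N-1}{D-1}.$$

In the sum of Lemma 2.1, each term is at most $1-2\varepsilon$ times the next. Hence $\Pr(\mathsf S)\le\varepsilon^{-1}2^{-N}\binom{N-1}{D-1}$, which proves the first claim.

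The conditional law has density $Z_1Z_2$ with respect to $\mathbb Q$. Here $Z_1$ is $\sum_i\xi_i/|\xi|$ divided by its mean, and $Z_2=\Delta/\mathbb E\Delta$. We have $Z_1\le\sqrt{\pi/2}<2$. The identity $\mathbb E\chi_j\,\mathbb E\chi_{j+1}=j$ gives

$$\mathbb EZ_2^2=\frac d{\mathbb E\chi_1\,\mathbb E\chi_d}\le2d.$$

The two bounds follow from the Cauchy–Schwarz inequality and from the independence of $Z_2$ from $\xi$ and the $s_i$. □

The next proof shows that, typically on $\mathsf F$, every branch has a multiplier with a margin of order $\eta/N$. We then use up this margin to move the configuration to a region of much larger Gaussian measure.

**Theorem 3.6.** *For every $\varepsilon\in(0,\frac12)$ there are $c,C>0$ such that, in the Gaussian model with $D\le(\frac12-\varepsilon)N$,*

$$\Pr(\mathsf S\mid\mathsf P)\le Ce^{-c\eta}.$$

**Proof.** We may assume that $\eta$ is large in terms of $\varepsilon$. Since $\eta\le D/4$, both $D$ and $N$ are then large, and $o(1)$ will refer to $\eta\to\infty$. Fix a sufficiently small constant $\theta\le\varepsilon/40$, and set

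$$k=\lfloor\theta\eta\rfloor,\quad J=\Big\lfloor\frac{(kD^2)^{1/3}}{20}\Big\rfloor,\quad R=\frac J{10^4N},\quad\omega=\frac{\sqrt{Jk}}{10D},\quad\delta=R\omega.$$

Then $k\le\theta D$, $J\le D/20$, $\omega\le1/40$ and $ck/N\le\delta\le k/N$.

*Step 1: typical values of $I$, $\xi$ and $s$.* We claim that, given $\mathsf F$, the following hold together with probability at least $0.98-o(1)$.

(a) The set $I$ contains $k$ pairs on which both components of $\xi$ are at least $1$.

(b) There is a set $I_0\subseteq I$ of $J$ indices with $\xi_i\le4J/D$.

(c) $\sum_I\xi_i=(\sqrt{2/\pi}+o(1))D$, $\ |\xi|^2=(1+o(1))D$, and $\sum_{i\notin I}s_i=(\sqrt{2/\pi}+o(1))(N-D)$.

(d) $\sum_{i\notin I}\mathbb E_\zeta(1-s_i/R-\zeta_i)_+^2\le J/50$, where $\zeta$ is an independent standard Gaussian vector.

Given $\mathsf F$, the set $I$ is uniform. The number of pairs in it has mean $(1+o(1))\eta$ and variance at most its mean. Under $\mathbb Q$, these pairs satisfy the condition in (a) independently, each with probability greater than $1/10$. The number of indices eligible for (b) is binomial with mean at least $3J$. Thus (a)–(c) hold with probability $1-o(1)$.

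Each $s_i$ with $i\notin I$ has density at most $1$. So each term in (d) has mean at most $\frac R3\mathbb E(1-\zeta_i)_+^3\le2R$. By Markov's inequality, (d) fails with $\mathbb Q$-probability at most $0.01$. The claim now follows from Lemma 3.5.

*Step 2: a margin on every branch.* Fix $I,\xi,s$ satisfying (a)–(d). Every transversal omits a set $O$ consisting of one member of each of the $k$ pairs in (a). There are $2^k$ such sets, and all of them are disjoint from $I_0$. Define

$$K_O=\Big\{y\in\mathbb R^N\ \Big|\ y_i\ge\omega\ (i\in I\setminus O),\quad \sum_{i\in I}\xi_iy_i\le0,\quad y_i\ge\omega-\frac{s_i}R\ (i\notin I)\Big\}.$$

To estimate $\operatorname{dist}(\zeta,K_O)$, put $Y=\frac1k\big(\omega D+\frac{4J}D\sum_{i\in I_0}(\zeta_i)_+\big)$ and

$$y_i=\begin{cases}\omega+(\zeta_i)_+,&i\in I_0,\\ -Y,&i\in O,\\ \omega,&i\in I\setminus(I_0\cup O),\\ \max\{\zeta_i,\ \omega-s_i/R\},&i\notin I.\end{cases}$$

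Conditions (a)–(c) show that $y\in K_O$. In the first three cases, $\mathbb E(y_i-\zeta_i)^2$ is at most $\frac12+\omega+\omega^2$, $1+\mathbb EY^2$ and $1+\omega^2$, respectively. Also,

$$D\omega^2\le\frac J{100},\qquad k\,\mathbb EY^2\le\frac{2\omega^2D^2}k+\frac{32J^4}{kD^2}\le\frac J{50}+\frac J{250}.$$

Together with (d), this gives

$$\mathbb E\operatorname{dist}(\zeta,K_O)^2\le D-\frac J2+\omega J+D\omega^2+k\,\mathbb EY^2+\frac J{50}\le d-\frac J3.$$

Let $\Gamma$ be the matrix whose rows are those of $H$ on $I$ and the vectors $u_i$ off $I$. Under $\mathbb Q$ it is standard Gaussian and independent of $\xi$ and $s$. By Lemma 2.2, each $O$ admits $v$ with $|v|\le1$ and $\Gamma v\in K_O$, except with $\mathbb Q$-probability at most $2^{k+1}e^{-cJ^2/D}$, where $c$ is absolute.

We have $J^2/D\ge ck^{2/3}D^{1/3}\ge c\theta^{-1/3}k$. For small $\theta$, the exceptional probability is therefore at most $2e^{-cD^{1/3}}$. By Lemma 3.5, it is $o(1)$ under the conditional law as well.

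For such a $v$, put $\lambda'=\lambda+Rv$. Then $|\lambda'|\le2$. For $i\in I\setminus O$,

$$\langle g_i,\lambda'\rangle=\kappa+R\Big((Hv)_i-\frac{\xi_i\langle\xi,Hv\rangle}{|\xi|^2}\Big)\ge\delta.$$

For $i\notin I$, we have $\langle g_i,\lambda'\rangle=s_i+R(\Gamma v)_i\ge\delta$.

*Step 3: the mean row.* Let $\bar g=\frac1N\sum_ig_i$. Under $\mathbb Q$ and given $\xi$, the vector $\sum_iu_i$ is centered Gaussian with covariance $\big(N-(\sum_I\xi_i)^2/|\xi|^2\big)\mathrm{Id}_d$. Its squared norm is within a factor $1\pm D^{-1/3}$ of its mean, except with probability $2e^{-cD^{1/3}}$. By (c) and Lemma 3.5, outside a further event of conditional probability $o(1)$,

$$N|\bar g|^2=\frac2\pi\frac{(N-D)^2}N+D\Big(1-\frac{2D}{\pi N}\Big)+o(N)=D+\frac2\pi(N-2D)+o(N).$$

Let $\mathsf A$ be the set of matrices $G$ with the following two properties:

- $D+\varepsilon N\le N|\bar g|^2\le N$;
- every transversal $\tau$ admits $\lambda'$ with $|\lambda'|\le2$ and $\langle g_i,\lambda'\rangle\ge\delta$ on $\tau$.

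We have shown that $\Pr(\mathsf A)\ge\frac12\Pr(\mathsf F)\ge c\,\varepsilon\Pr(\mathsf S)$.

*Step 4: a change of variables.* Put $\rho=\delta/3\le\varepsilon/4$, and apply the invertible linear map $g_i\mapsto g_i-\rho\bar g$. On $\mathsf A$ we have

$$\langle g_i-\rho\bar g,\lambda'\rangle\ge\delta-2\rho>0\qquad(i\in\tau),$$

so the image of $\mathsf A$ lies in $\mathsf P$ by Proposition 3.2. The map has determinant $(1-\rho)^D$, and it decreases $\sum_i|g_i|^2$ by $(2\rho-\rho^2)N|\bar g|^2$. Therefore

$$\Pr(\mathsf P)\ge(1-\rho)^De^{(\rho-\rho^2/2)(D+\varepsilon N)}\Pr(\mathsf A)\ge e^{\rho\varepsilon N-2\rho^2N}\Pr(\mathsf A)\ge c\,\varepsilon\,e^{\rho\varepsilon N/2}\Pr(\mathsf S).$$

Since $\rho N\ge c\eta$, the proof is complete. □

It remains to consider $D$ near or above $N/2$.

**Theorem 3.7.** *Fix $\varepsilon>0$, and consider Gaussian models with $N\to\infty$ and $m\ge\varepsilon N$. Then the common value of $\Pr(\mathsf S\mid\mathsf P)$ and $\Pr(\text{GG-CQ}\mid\mathsf P)$ tends to*

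*(i) $1$, if $D/\sqrt N\to0$;*

*(ii) $0$, if $D/\sqrt N\to\infty$ and $(N-2D)/\sqrt N\to\infty$;*

*(iii) $\Phi(x)$, if $(2D-N)/\sqrt N\to x\in(-\infty,+\infty]$.*

**Proof.** Part (i) follows from Theorem 3.4. In the range $D\le N/2-m/12$, part (ii) follows from Theorem 3.6.

Suppose that $D>N/2-m/12$. Let $X$ be the set of nonnegative unit vectors supported on a transversal. If $\mathsf P$ fails, Gordan's alternative gives $x\in X$ with $G^Tx=0$. Integration in polar coordinates gives $\mathbb E\max\{\zeta_1,\zeta_2,0\}^2=\frac34+\frac1{2\pi}$. Hence, with $\psi=0$ in Lemma 2.2,

$$\mathbb E\varphi(\zeta)^2\le\frac{N-2m}2+m\Big(\frac34+\frac1{2\pi}\Big)\le D-\frac m{150}.$$

That lemma, applied to $G$, shows that $\Pr(\mathsf P)\to1$. Thus $\Pr(\mathsf S\mid\mathsf P)=\Pr(\mathsf S)+o(1)$. The remaining assertions follow from Lemma 2.1 and the central limit theorem. □

Both transitions occur in problems that satisfy LICQ everywhere. Call a feasible point a *vertex* if exactly $n$ constraints are active there.

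**Corollary 3.8.** *Let (1.1) have $m_0$ complementarity pairs and no other constraints, where $m_0<n\le2m_0$. Let all functions be affine with independent standard normal coefficients, and put $m=n-m_0$. Define*

$$\varrho=\frac{\mathbb E[\text{number of S-stationary vertices}]}{\mathbb E[\text{number of locally Pareto optimal vertices}]}.$$

*If $r\le(2-\varepsilon)m$, then $e^{-Cr^2/m}\le\varrho\le Ce^{-cr^2/m}$, with $c,C$ depending only on $\varepsilon>0$. If $r\ge(2+\varepsilon)m$ and $m\to\infty$, then $\varrho\to1$.*

**Proof.** Fix $n$ active constraints, including at least one from each complementarity pair. They determine a unique point almost surely. That point is feasible with probability $2^{-(2m_0-n)}$, independently of the objectives and the active constraints. It has $m$ biactive pairs, $N=r+2m$ and $D=r$. Summing over the active sets gives $\varrho=\Pr(\mathsf S\mid\mathsf P)$.

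The first claim follows from Theorems 3.4 and 3.6. The second follows from $\varrho\ge\Pr(\mathsf S)$ and Lemma 2.1. □

When S-stationarity fails, one may try to certify optimality by a list of multipliers that covers all branches. The next result bounds the length of such a list from below.

**Corollary 3.9.** *Let $D\le(\frac12-\varepsilon)N$ in the Gaussian model. Given $\mathsf P$, the following hold with probability at least $1-Ce^{-c\eta}$, where $c,C$ depend only on $\varepsilon$.*

*(i) Every nonzero multiplier has more than $c\eta/\log N$ negative components.*

*(ii) Any list of nonzero multipliers that contains, for each transversal, a multiplier nonnegative on it has at least $2^{c\eta/\log N}$ members.*

**Proof.** If a nonzero multiplier has at most $j$ negative components, then changing the signs of at most $j$ rows of $G$ produces $\mathsf S$. This has probability at most $(N+1)^j\Pr(\mathsf S)$. Take $j=\lfloor c\eta/\log N\rfloor$ with $c$ small, and apply Theorem 3.6 to obtain (i). A multiplier with more than $j$ negative components is nonnegative on at most a fraction $2^{-j-1}$ of the transversals. This gives (ii). □

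Finally, we show that below the first transition M-stationarity admits far more points than are optimal.

**Theorem 3.10.** *For every $\varepsilon>0$ there are $c_0,c,C>0$ such that, in the Gaussian model with $m\ge\varepsilon N$ and $D\le c_0\sqrt N$,*

$$\Pr(\mathsf P\mid\mathsf M)\le Ce^{-cD}.$$

**Proof.** We may assume $D\ge2$. Taking $c_0$ small makes $N$ large and ensures $D\le N/4$. Let $\mathsf F'\subseteq\mathsf F$ be the event that the set $\Lambda=\{i\mid1\le s_i\le2\}$ has at least $N/5$ elements and

$$\frac1N\sum_is_i\ge\frac12,\qquad\max_i|u_i|\le C_2\sqrt{D+\log N},\qquad\Big|\frac1N\sum_iu_i\Big|\le C_2\sqrt{\frac DN}.$$

For a large absolute constant $C_2$, Lemma 3.5 and Gaussian tail bounds give $\Pr(\mathsf F')\ge c\Pr(\mathsf S)$.

Let $G\in\mathsf F'$ and $Y\subseteq\Lambda$ with $|Y|\le D$. Let $G^Y$ be obtained from $G$ by changing the signs of the rows in $Y$. Its mean row $\bar g^Y$ has component at least $\frac12-4D/N\ge0.4$ along $\lambda$. The components in $\lambda^\perp$ contribute to each product $\langle g_i^Y,\bar g^Y\rangle$ at most

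$$C_2^2\Big(\sqrt{\frac{D(D+\log N)}N}+\frac{2D(D+\log N)}N\Big)\le0.1$$

in absolute value, provided that $c_0$ is small. Hence $Y$ can be recovered from $G^Y$:

$$Y=\{i\mid\langle g_i^Y,\bar g^Y\rangle<-0.2\}. \tag{3.5}$$

By a fixed rule, choose an extreme ray of $\{\lambda'\mid G\lambda'\ge0\}$, and let $V$ be its set of $D-1$ active indices. Let $\Lambda_0$ consist of the indices in $\Lambda\setminus V$ that have a partner in $V$.

For $Y\subseteq\Lambda_0$, general position allows us to perturb the ray so that $G\lambda'$ vanishes on the partners of $Y$ and is positive elsewhere. Then $G^Y\lambda'$ is an M-stationary multiplier for $G^Y$. Sign changes preserve Gaussian measure, and by (3.5) different sets $Y$ have disjoint images. Therefore

$$\Pr(\mathsf M)\ge\mathbb E\big[\mathbf 1_{\mathsf F'}2^{|\Lambda_0|}\big].$$

The left side is unchanged if the roles of the $N$ indices are permuted uniformly at random, independently of $G$. Given $G\in\mathsf F'$, the mean of $|\Lambda_0|$ over this permutation is

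$$|\Lambda\setminus V|\,(D-1)\,\frac{2m}{N(N-1)}\ge\frac{\varepsilon(D-1)}5.$$

Jensen's inequality gives $\Pr(\mathsf M)\ge c\,2^{\varepsilon(D-1)/5}\Pr(\mathsf S)$. Since $\eta\le1$, Theorem 3.4 gives $\Pr(\mathsf P)\le C\Pr(\mathsf S)$. Dividing the two estimates completes the proof. □

## 4 Conclusion

For Gaussian gradients and $D\le(\frac12-\varepsilon)N$, the single quantity $\eta=mD^2/N^2$ governs whether a Pareto point satisfies the generalized Guignard condition and is strongly stationary. When $m$ is proportional to $N$, strong stationarity tolerates a multiplier space of dimension $o(\sqrt N)$, whether that dimension comes from several objectives or from dependent constraints. Well beyond this scale, and with $D/N$ bounded below $\frac12$, even a short list of multipliers usually fails to certify optimality.

These results concern continuously differentiable data in the Gaussian model, and the constants are not sharp. Other distributions remain to be studied, as does the exact limit of $\Pr(\mathsf S\mid\mathsf P)$ when $D$ is of order $\sqrt N$.
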